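# The Exact Error in Computing the Shannon-Capacity of n Distributions from k at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Shannon-capacity describes a family of probability measures as a whole, whereas the Hellinger and Kullback–Leibler distances compare two members at a time. We determine how much is lost by looking only at small subfamilies. Suppose that two families of $n$ measures, on arbitrary spaces, have equivalent subfamilies of size $k<n$. The largest possible difference of their capacities is exactly twice the error of the best uniform approximation of $\log j$ on $\{1,\dots,n\}$ by polynomials of degree less than $k$. It tends to zero if and only if $k^2/n\to\infty$.

The proof rests on a decomposition theorem: the summed block entropies of any nonnegative vector are a nonnegative combination of those of zero–one vectors. From it we derive an algorithm that estimates the capacity from the subfamilies with the least possible worst-case error. For families of any size with densities bounded by $M$, the difference of the capacities is at most $(M-1)/k^2$.

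**Keywords:** Comparison of Experiments, Entropy Inequalities, Inclusion–Exclusion, Polynomial Approximation, Shannon-Capacity

## 1 Introduction

Consider a statistical experiment $\mathcal E=(\Omega,\mathcal A,(P_\vartheta)_{\vartheta\in\Theta})$ as a channel with input letters $\vartheta$. Krob and Scholl [9] propose its Shannon-capacity as a measure of how orthogonal the family is. Their first argument for this choice is that the capacity sees the whole family, while the customary tools of decision theory compare pairs. We ask how large this advantage is. If we know everything about every pair of members, or about every $k$ members, how much of the capacity is still undetermined?

Upper and lower bounds for the information rate in terms of particular pairwise distances are given by Haussler and Opper [6] and by Kolchinsky and Tracey [8]. They do not say what the best use of all pairwise data would achieve. The closest earlier question is that of Linial and Nisan [10], who estimate the size of a union of $n$ sets from the intersections of at most $k$ of them. They reduce it to polynomial approximation in one variable and find a threshold at $k\approx\sqrt n$ (see also [7], [13]). Their method applies to channels in which each output merely excludes some letters, and we borrow it for our examples. Matching moments against the logarithm is also familiar from entropy estimation [15].

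In a general experiment an output gives unequal weights to the letters, and the reduction to one variable is no longer available. Our main result is that unequal weights nevertheless never make matters worse. For families of $n$ measures the largest difference of capacities that subfamilies of size $k<n$ can hide is
$$\Delta(n,k)=2\min_{\deg P<k}\ \max_{1\le j\le n}|\log j-P(j)| .$$

Behind this formula lies a property of entropy. Form, for each $r$, the sum of the entropies of all $r$-element blocks of a vector. A linear inequality between these sums and the total mass holds for all nonnegative vectors as soon as it holds for zero–one vectors. Bristiel and Caputo [4] proved particular sharp inequalities of this kind. Uniform distributions play a similar extremal role for elementary symmetric functions (Bollobás [3]) and for entropy against the index of coincidence (Harremoës and Topsøe [5]).

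The next section gives the examples. Section 3 proves the property of entropy, Section 4 deduces the formula, and Section 5 evaluates it.

## 2 The Capacity of k-wise Equivalent Experiments

All logarithms are natural and $K$ is the Kullback–Leibler distance. A prior $\lambda$ with finite support has mixture distribution $P_\lambda=\sum\lambda_\vartheta P_\vartheta$ and information rate $I(\lambda)=\sum\lambda_\vartheta K(P_\vartheta,P_\lambda)$. The capacity $C(\mathcal E)$ is the supremum of these rates. Under the assumptions of [9] this agrees with the definition used there, by Theorem 6 of that paper.

Two experiments with the same parameter set are *equivalent* if each is obtained from the other by a Markov kernel [2]. We call them *$k$-wise equivalent* if their restrictions to every set of at most $k$ parameters are equivalent. They then have the same information rate for every prior on at most $k$ letters. For $k\ge2$ they also have the same Hellinger, Kullback–Leibler and total variation distances.

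For $1\le k<n$ let $\Delta(n,k)$ be the supremum of $|C(\mathcal E)-C(\mathcal E')|$ over all $k$-wise equivalent pairs with $\Theta=\{1,\dots,n\}$. Put
$$\varepsilon(n,k)=\min_{\deg P<k}\ \max_{1\le j\le n}|\log j-P(j)| .$$

Let $J$ be a random variable with values in $\{1,\dots,n\}$. In the *list experiment* $\mathcal L_J$ the receiver is shown a set of $J$ letters. It consists of the letter sent and $J-1$ others chosen uniformly.

**Proposition 1:** *We have $C(\mathcal L_J)=\log n-\mathbb E\log J$. If $J$ and $J'$ have the same moments of order less than $k$, then $\mathcal L_J$ and $\mathcal L_{J'}$ are $k$-wise equivalent.*

**Proof:** By symmetry and concavity the uniform prior is optimal. Its posterior is uniform on the list, which gives the capacity.

The list $A$ has probability $1_{\{\vartheta\in A\}}\nu(A)$, where $\nu(A)=\mathbb P(J=|A|)/\binom{n-1}{|A|-1}$. Hence $A\cap S$ is sufficient for the subfamily indexed by $S$. By inclusion–exclusion its law is determined by the numbers
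$$\nu\{A:A\supseteq T\}=\mathbb E\tbinom{J-1}{|T|-1}\Big/\tbinom{n-1}{|T|-1},\qquad \emptyset\ne T\subseteq S .$$
For $|S|\le k$ these involve only moments of order less than $k$. ∎

For a set $Z\subseteq\{1,\dots,n\}$ of $k+1$ points and $z\in Z$, let $\omega_z=\prod_{z'\in Z\setminus z}(z-z')^{-1}$. These weights annihilate the polynomials of degree less than $k$. By de la Vallée Poussin's theorem (see [11]), the error of best approximation of a function $g$ on $\{1,\dots,n\}$ by such polynomials is
$$\max_Z\ \Big|\sum_{z\in Z}\omega_zg(z)\Big|\Big/\sum_{z\in Z}|\omega_z| .\tag{1}$$

**Proposition 2:** *There are $k$-wise equivalent list experiments on $n$ letters whose capacities differ by $2\varepsilon(n,k)$.*

**Proof:** Take a maximizing $Z$ in (1) for $g=\log$. The positive and negative parts of $\omega$ have equal mass. Normalize them to be the laws of $J$ and $J'$, and apply Proposition 1. ∎

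## 3 Decomposing the Block Entropies

For $x\in[0,\infty)^n$ write $|x|=\sum x_i$, and let $x_S$ be the restriction of $x$ to $S$. We define the entropy and the block sums by
$$H(x)=|x|\log|x|-\sum_i x_i\log x_i,\qquad H_r(x)=\sum_{|S|=r}H(x_S).$$
Let $\mathbf 1_j$ be the vector of $j$ ones and $n-j$ zeros. We study the linear system
$$|x|=\sum_{j=1}^n j\,a_j,\qquad H_r(x)=\sum_{j=1}^n a_jH_r(\mathbf 1_j)\quad(2\le r\le n).\tag{2}$$
Our aim is to show that its solution is nonnegative.

We first solve it. Put $p(s)=1-e^{-s}$ and, for $r\ge2$,
$$D_r(x)=\int_0^\infty\sum_{|S|=r}\prod_{i\in S}p(sx_i)\,\frac{ds}{s^2},\qquad b_r=\int_0^\infty p(s)^r\,\frac{ds}{s^2},\qquad \psi_r=\frac1{b_r}.$$
We also set $\psi_1=0$. Integration by parts and Frullani's integral give
$$H(x)=\int_0^\infty\Big(\sum_ip(sx_i)-p(s|x|)\Big)\frac{ds}{s^2}.\tag{3}$$
Expanding $p(s|x_S|)=1-\prod_{i\in S}(1-p(sx_i))$ in each block, we obtain
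$$H_r(x)=\sum_{l=2}^r(-1)^l\tbinom{n-l}{r-l}D_l(x),\qquad D_l(\mathbf 1_j)=\tbinom jl\,b_l.\tag{4}$$
So the equations for $H_r$ in (2) are equivalent to $\sum_j\binom jr a_j=\psi_rD_r(x)$ for $2\le r\le n$. By binomial inversion the unique solution of (2) is
$$a_j(x)=1_{\{j=1\}}|x|+\sum_{r=2}^n(-1)^{r-j}\tbinom rj\psi_rD_r(x).\tag{5}$$
It is continuous in $x$.

We need three lemmas on functions of one variable $L>0$. Throughout,
$$y=p(L),\qquad h=h(L)=\frac{L}{e^L-1}=\frac{L(1-y)}y ,$$
and a dot denotes the operator $L\,\frac{d}{dL}=hy\,\frac{d}{dy}$.

From $y/L=\int_0^1(1-y)^t\,dt$ we get Gregory's expansion
$$\frac yL=1-\sum_{l\ge1}G_ly^l,\qquad G_l>0,\quad G_1=\tfrac12,\quad \sum_l G_l=1 .$$
Therefore
$$\frac{dL}{L^2}=\Big(y^{-2}+\sum_{l\ge2}(l-1)G_ly^{l-2}\Big)dy,\qquad b_r=\frac1{r-1}+\sum_{l\ge2}\frac{(l-1)G_l}{r+l-1}.\tag{6}$$
The last series extends $b_r$ to a meromorphic function of $r$. It is positive for $r>1$ and at most $-\frac12$ for $0\le r<1$, so its real zeros are negative. Let $\mathcal B=\{\beta>0:b_{-\beta}=0\}$, and for $\beta\in\mathcal B$ put
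$$Y_\beta(L)=Ly^\beta\int_L^\infty p(s)^{-\beta}\frac{ds}{s^2}=\int_1^\infty\Big(\frac{p(L)}{p(uL)}\Big)^\beta\frac{du}{u^2}.$$

**Lemma 3:** *For $\beta\in\mathcal B$, the function $Y_\beta$ is positive, nondecreasing and convex in the variable $y$.*

**Proof:** For $u\ge 1$ let $R=p(L)/p(uL)$. Then $\dot R/R=h(L)-h(uL)\ge0$, which gives monotonicity.

Suppose $\beta\ge1$. With $q=1-y$ we have $R=(1-q)/(1-q^u)$ and
$$\frac{d^2R}{dq^2}=\frac{uq^{u-2}}{(1-q^u)^3}\Big[(u-1)(1-q^{u+1})-(u+1)(q-q^u)\Big].$$
The bracket equals
$$2q^{(u+1)/2}\Big[(u-1)\sinh\tfrac{(u+1)L}2-(u+1)\sinh\tfrac{(u-1)L}2\Big],$$
which is nonnegative because $\sinh t/t$ increases. Thus $R$, $R^\beta$ and $Y_\beta$ are convex in $y$.

Suppose $\beta<1$. Integrating the series in (6) and using $b_{-\beta}=0$ gives
$$Y_\beta=\frac Ly\sum_{l\ge2}\frac{(l-1)G_l}{l-1-\beta}\,(1-y^l).$$
In particular $Y_\beta=\sum_{i\ge0}t_iy^i$ is a power series on $|y|<1$. The definition gives $\dot Y_\beta=(1+\beta h)Y_\beta-1$. Since $1=(L/y)\sum_{l\ge1}G_l(1-y^l)$, it follows that
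$$y\frac{dY_\beta}{dy}-\beta Y_\beta=\frac{Y_\beta-1}h=\sum_{l\ge1}\frac{\beta G_l}{l-1-\beta}\,(1+y+\dots+y^{l-1}).$$
For $i\ge1$ this says $(i-\beta)t_i=\sum_{l>i}\beta G_l/(l-1-\beta)>0$. Hence $t_i>0$, and $Y_\beta$ is convex. ∎

Now define
$$X_1(L)=\frac Ly,\qquad X_r(L)=\psi_r\,\frac{L}{y^{r}}\int_0^Lp(s)^r\frac{ds}{s^2}\quad(r\ge2).$$
These functions are bounded near $L=0$, we have $X_1(0+)=1$, and
$$\dot X_r-X_r+rhX_r=\psi_r\qquad(r\ge1).\tag{7}$$
The next lemma is an instance of the formula for the overshoot of a subordinator (see [1], Chapter III). We give a direct proof.

**Lemma 4:** *There are constants $c_\beta\ge0$ such that $X_r=\sum_{\beta\in\mathcal B}c_\beta Y_\beta/(r+\beta)$ for all integers $r\ge1$.*

**Proof:** We use the following fact ([12], Chapter 6 and Theorem 7.3). Let $\tau$ be a nonzero positive measure on $[0,\infty)$ such that $g(z)=\int\tau(dt)/(z+t)$ is finite for $z>0$. Then
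$$\frac1{g(z)}=A+Bz+\int_{(0,\infty)}\frac z{z+t}\,\sigma(dt)$$
with $A,B\ge0$ and a positive measure $\sigma$.

By (6) this applies to $g(z)=b_{1+z}$. Here $A=0$ because $g(0+)=\infty$. The density in (6) equals $1/((1-y)L^2)$ and is unbounded as $y\to1$. So $\sum(l-1)G_l=\infty$, which gives $zg(z)\to\infty$ and $B=0$. Since $1/g$ is meromorphic and real on the real axis, Stieltjes inversion shows that $\sigma$ is carried by the points $t=1+\beta$ with $\beta\in\mathcal B$. With $c_\beta=(1+\beta)\sigma\{1+\beta\}$ we get, for integers $w>r\ge1$,
$$\frac{\psi_w-\psi_r}{w-r}=\sum_\beta\frac{c_\beta}{(w+\beta)(r+\beta)} .$$

Changing the order of integration (for $X_1$, integrating directly) gives
$$\int_0^1y^{w-1}\frac{X_r}L\,dy=b_w\frac{\psi_w-\psi_r}{w-r},\qquad \int_0^1y^{w-1}\frac{Y_\beta}L\,dy=\frac{b_w}{w+\beta}.$$
A finite measure on $[0,1]$ is determined by its moments, so the asserted identity holds for almost every $y$. Its left side is continuous and its right side is monotone. Hence it holds everywhere. ∎

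The function $h$ decreases strictly from $1$ to $0$. Given positive numbers $L_i$ and a nonempty set $S$ of indices, we define their mean $L_S$ by
$$h(L_S)=\frac1{|S|}\sum_{i\in S}h(L_i).$$

**Lemma 5:** *Let $m=|S|$. Then the following holds:*

1. *If $L_i=sx_i$, then $s\,dL_S/ds\le L_S$.*
2. *If $m\ge3$, and $\Gamma$ is nondecreasing and convex in the variable $y$, then*
$$\sum_{i\in S}h(L_i)\,\Gamma(L_{S\setminus i})\ \ge\ m\,h(L_S)\,\Gamma(L_S).\tag{8}$$
3. *If $m=2$, then (8) holds for $\Gamma=X_1$.*

**Proof:** Put $\alpha=L+h-1$ and $\gamma=1-h$. Since $\alpha-\gamma=L\coth(L/2)-2$, we have $\alpha\ge\gamma>0$. Differentiation gives
$$\dot h=-h\alpha,\qquad\dot\gamma=(1-\gamma)\alpha,\qquad\dot\alpha=(1+\alpha)\gamma,\qquad\dot y=hy .$$

1\. We show that $\kappa=h\alpha$ is a concave function of $h$. We have
$$\frac{d\kappa}{dh}=\alpha-\gamma-\frac\gamma\alpha,\qquad\Big(\frac{d\kappa}{dh}\Big)^{\textstyle\cdot}=\frac{(1+\alpha)W}{\alpha^2},\qquad W=\gamma^2+(2\gamma-1)\alpha^2 .$$
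Further $W(0+)=0$ and
$$\dot W=2\alpha\big[\gamma^2+(1-\gamma)\alpha^2+(2\gamma-1)\alpha\gamma\big].$$
The bracket is positive for $\gamma\ge\frac12$. For $\gamma<\frac12$ it exceeds $\gamma^2+\alpha^2/2-\alpha\gamma>0$. Thus $W>0$, so $d\kappa/dh$ increases with $L$ and decreases with $h$.

By Jensen's inequality,
$$h'(L_S)\,s\frac{dL_S}{ds}=-\frac1m\sum_{i\in S}\kappa(h(L_i))\ \ge\ -\kappa(h(L_S))=h'(L_S)L_S .$$
Dividing by $h'(L_S)<0$ proves the claim.

2\. We have $dy/d(h^3)=-y/(3h^2\alpha)$ and
$$\Big(\log\frac y{h^2\alpha}\Big)^{\textstyle\cdot}=\frac{(\alpha-\gamma)(1+2\alpha)}\alpha\ge0 .$$
So $y$, and with it $\Gamma$, is a nonincreasing convex function of $h^3$.

Let $\eta=h(L_S)$ and write $h(L_{S\setminus i})=\eta(1+e_i)$. Then $e_i>-1$, $\sum e_i=0$ and $h(L_i)=\eta(1-(m-1)e_i)$. Consequently
$$\sum_i h(L_i)\big(h(L_{S\setminus i})^3-\eta^3\big)=\eta^4\sum_ie_i^2\big[3+e_i-(m-1)(3+3e_i+e_i^2)\big].$$
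The bracket decreases with $m$, and for $m=3$ it equals $-(1+e_i)(3+2e_i)<0$. Under the probability weights $h(L_i)/(m\eta)$, the mean of $h(L_{S\setminus i})^3$ is therefore at most $\eta^3$. Jensen's inequality gives (8).

3\. The function $h=\frac L2\coth\frac L2-\frac L2$ is convex and decreasing, so $L$ is a convex function of $h$. Hence $X_1=L+h$ is convex in $h$. It is also decreasing in $h$, since $\dot X_1=\dot\alpha>0$. Under the same weights as before, the mean of $h(L_{S\setminus i})$ is the harmonic mean of the two numbers $h(L_i)$. This is at most $\eta$, and Jensen's inequality applies again. ∎

**Theorem 6:** *For every $x\in[0,\infty)^n$ the solution of (2) satisfies $a_j(x)\ge0$ for $j=1,\dots,n$.*

**Proof:** The idea is to write (5) as an integral over a growing random set of letters. When all $x_i$ are equal, the integrand is the derivative of a nonnegative function. For unequal $x_i$ we insert the mean $L_S$ into that function, and the equality becomes an inequality in the right direction.

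Fix $j$. By continuity we may assume that all $x_i>0$. For $m\ge0$ put
$$\Gamma_m=\sum_{r=j}^m(-1)^{r-j}\tbinom rj\tbinom mrX_r,\qquad f(m)=\sum_{r=j}^m(-1)^{r-j}\tbinom rj\tbinom mr\psi_r ,$$
where empty sums are zero. For $m\ge j$, Lemma 4 gives
$$\Gamma_m=\tbinom mj\sum_\beta c_\beta Y_\beta\int_0^1z^{j+\beta-1}(1-z)^{m-j}dz .$$
By Lemma 3, every $\Gamma_m$ is nonnegative, nondecreasing and convex in $y$. Also $\Gamma_1$ is either $X_1$ or $0$. From (7) and $r\binom mr=m\big[\binom mr-\binom{m-1}r\big]$ we get
$$\dot\Gamma_m-\Gamma_m+mh\,(\Gamma_m-\Gamma_{m-1})=f(m)\qquad(m\ge1).\tag{9}$$

For $s>0$ put $L_i=sx_i$. Let $S$ be the random set that contains each $i$ independently with probability $p(L_i)$, and let $\pi_s$ be its law. Then (5) reads
$$a_j(x)=1_{\{j=1\}}|x|+\int_0^\infty\mathbb Ef(|S|)\,\frac{ds}{s^2}.\tag{10}$$

Define $\Psi_s(S)=\Gamma_{|S|}(L_S)$, with $\Psi_s(\emptyset)=0$, and let $\Phi(s)=s^{-1}\,\mathbb E\Psi_s(S)\ge0$. As $s\to0$, sets with two or more elements have probability $O(s^2)$. Hence $\Phi(0+)=1_{\{j=1\}}|x|$.

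The law $\pi_s$ satisfies
$$s\,\partial_s\pi_s(S)=\sum_{i\in S}h(L_i)\,\pi_s(S)-\sum_{i\notin S}h(L_i)\,\pi_s(S\cup i).$$
Therefore
$$s^2\Phi'(s)=\mathbb E\Big[s\,\partial_s\Psi_s(S)-\Psi_s(S)+\sum_{i\in S}h(L_i)\big(\Psi_s(S)-\Psi_s(S\setminus i)\big)\Big].$$
Let $|S|=m\ge1$. By part 1 of Lemma 5, the first term in the bracket is at most $\dot\Gamma_m(L_S)$. By parts 2 and 3, the sum is at most $m\,h(L_S)\,(\Gamma_m-\Gamma_{m-1})(L_S)$; for $m=1$ this is an identity. By (9) the whole bracket is at most $f(m)$. For $m=0$ both are zero.

Thus $\Phi'(s)\le s^{-2}\,\mathbb Ef(|S|)$. For every $T>0$ it follows that
$$0\le\Phi(T)\le1_{\{j=1\}}|x|+\int_0^T\mathbb Ef(|S|)\,\frac{ds}{s^2}.$$
Let $T\to\infty$ and use (10). ∎

Substituting (2) into a linear inequality gives the principle announced in the introduction.

**Corollary 7:** *An inequality $c_1|x|+\sum_{r=2}^nc_rH_r(x)\ge0$ with real coefficients holds on $[0,\infty)^n$ if and only if it holds at $\mathbf 1_1,\dots,\mathbf 1_n$.*

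## 4 Computing the Shannon-Capacity from Subfamilies

Let $\Theta=\{1,\dots,n\}$. For a prior $\lambda$ and $S\subseteq\Theta$ put
$$V_S(\lambda)=H(\lambda_S)-|\lambda_S|\;I(\lambda_S/|\lambda_S|),$$
with $V_S=0$ if $\lambda_S=0$. Here $H$ is applied to the vector of prior weights. The number $V_S(\lambda)$ is the uncertainty about the letters of $S$ that remains after the observation. It can be computed from the information rates of the subfamily $S$ alone.

**Algorithm 8:** Let $1\le k<n$.

1. Find a polynomial $P$ of degree less than $k$ with $\max_{1\le j\le n}|\log j-P(j)|=\varepsilon(n,k)$.
2. Find $c_1,\dots,c_k$ such that $jP(j)=c_1j+\sum_{r=2}^kc_rH_r(\mathbf 1_j)$ for $j=1,\dots,n$.
3. Put $\hat I(\lambda)=H(\lambda)-c_1-\sum_{r=2}^kc_r\sum_{|S|=r}V_S(\lambda)$.
4. Return $\hat C=\max_\lambda\hat I(\lambda)$.

Step 2 is possible because, by (4), $H_r(\mathbf 1_j)$ is a polynomial in $j$ of exact degree $r$ without constant term. The first two steps do not depend on the experiment. We are concerned with the accuracy of the result and make no claim about the cost of step 4.

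**Theorem 9:** *Let $1\le k<n$. Then the following holds:*

1. *For every experiment with $n$ letters, on any measurable space, $|I(\lambda)-\hat I(\lambda)|\le\varepsilon(n,k)$ for all priors $\lambda$. Hence $|C-\hat C|\le\varepsilon(n,k)$.*
2. *We have $\Delta(n,k)=2\varepsilon(n,k)$, and the supremum is attained by list experiments.*
3. *No estimate of the capacity that depends only on the equivalence classes of the subfamilies of size at most $k$ has a smaller worst-case error than $\hat C$.*

**Proof:** Choose densities $f_\vartheta$ with respect to a dominating measure $\mu$. For $\xi\in\Omega$ let $x(\xi)=(\lambda_\vartheta f_\vartheta(\xi))_\vartheta$. Then $\int|x|\,d\mu=1$ and $\int H(x_S)\,d\mu=V_S(\lambda)$. In particular $I(\lambda)=H(\lambda)-\int H(x)\,d\mu$.

By (2) and step 2,
$$H(x)=\sum_jja_j(x)\log j,\qquad c_1|x|+\sum_{r=2}^kc_rH_r(x)=\sum_jja_j(x)P(j).$$
So, for any polynomial $P$ of degree less than $k$ that is used in step 2,
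$$I(\lambda)-\hat I(\lambda)=\sum_{j=1}^n\big(P(j)-\log j\big)\int j\,a_j(x)\,d\mu .\tag{11}$$
The integrals sum to $1$ by (2), and they are nonnegative by Theorem 6. This proves part 1.

Two $k$-wise equivalent experiments have the same $\hat C$, so $\Delta(n,k)\le2\varepsilon(n,k)$. Proposition 2 gives equality. An estimate as in part 3 takes the same value on the two experiments of Proposition 2, and so it is off by at least $\varepsilon(n,k)$ for one of them. ∎

The upper bound uses only the information rates of the subfamilies, while the lower bound holds under full equivalence. In the worst case, therefore, no other statistical property of the subfamilies is of any further help.

## 5 The Size of the Error

We have $\sum_z\omega_z/(z+t)=(-1)^k/\prod_z(z+t)$ and $\log z=\int_0^\infty\big(\frac1{1+t}-\frac1{z+t}\big)dt$. Together with (1), Theorem 9 takes the explicit form
$$\Delta(n,k)=\max_{|Z|=k+1}\ \frac2{\sum_{z\in Z}|\omega_z|}\int_0^\infty\frac{dt}{\prod_{z\in Z}(z+t)} .\tag{12}$$
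In particular $\Delta(n,k)>0$ for all $k<n$. We estimate it with Chebyshev polynomials, in the manner of [10], and with their discrete analogues.

For $d\ge1$ and $u=\sin^2\phi$, consider the Fejér kernel
$$F_d(u)=\frac{\sin^2d\phi}{d^2\sin^2\phi}=\frac1{d^2}\sum_{i,l=1}^d\cos2(i-l)\phi .$$
It is a polynomial in $u$ of degree $d-1$ with $F_d(0)=1$. Using $\cos2i\phi\ge1-2i^2u$ for the lower bound, we have
$$\max(0,1-d^2u)\le F_d(u)\le\min\big(1,1/(d^2u)\big)\qquad(0<u\le1).\tag{13}$$
The function $w_d(u)=\int_u^1F_d(t)\,dt/t$ differs from $\log(1/u)$ by a polynomial of degree less than $d$, and
$$0\le w_d(u)\le\frac{1-u}{d^2u}.\tag{14}$$

**Theorem 10:** *Let $2\le k<n$. Put $R=n/(k-1)^2$ and $\rho(n,k)=(n+k)!\,(n-k)!/n!^2$. Then the following holds:*

1. *$\Delta(n,k)\le(n-1)/k^2$.*
2. *As $R\to\infty$, uniformly in $k$,*
$$\Delta(n,k)=\log R-\log\log R-1+O\Big(\frac{\log\log R}{\log R}\Big).$$
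3. *As $k^2/n\to\infty$, we have $\log\Delta(n,k)\sim-\frac12\log\rho(n,k)$. If in addition $k=o(n)$, this is asymptotic to $-k^2/(2n)$.*

**Proof:** By Theorem 9, $\Delta=\Delta(n,k)$ is the least oscillation (maximum minus minimum) of $\log(1/u)+Q(u)$ on the grid $u=1/n,2/n,\dots,1$, taken over polynomials $Q$ of degree less than $k$.

1\. Use $w_k$ and (14).

2\. Let $d=k-1$, $F=F_d$, $\ell=\log R$ and $v=d^2u$. In the variable $v$ the grid has spacing $1/R$. Put
$$g(u)=\log\frac1v+\int_0^u(1-F(t))\,\frac{dt}t .$$
By (13), $\log(1/v)\le g\le\log(1/v)+v$. The difference $g-w_d$ is constant, and both functions lie in $[0,1]$ at $v=1$. So $g$ is nonincreasing, $g\ge-1$ everywhere, and $g\le1$ for $v\ge1$.

For the upper bound take $B=2+\log\ell$ and $A=\ell-1-B$, so that $A>B$ for large $R$. Let
$$\tilde g=g+AvF+B(1-F).$$
This is $\log(1/u)$ plus a polynomial of degree at most $d$. By (13):

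- for $v\ge1$, we have $\tilde g\le1+A+B=\ell$;
- for $1/R\le v\le1$, we have $\tilde g\le\log(1/v)+\ell v\le\ell+\ell/R$, by convexity in $v$;
- for $v\ge B/A$, we have $\tilde g\ge B-1\ge1+\log(A-B)$;
- for $v\le B/A$, we have $\tilde g\ge\log(1/v)+(A-B)v\ge1+\log(A-B)$.

Hence $\Delta\le\ell+\ell/R-1-\log(A-B)$, which is the required upper bound.

For the lower bound choose $Q$ of degree at most $d$ with $0\le g+Q\le\Delta$ on the grid. For large $R$ we know that $\Delta\le\ell$. Let $O_Q$ be the oscillation of $Q$ on $0\le u\le1$. Markov's inequality (see [11]) gives $|dQ/dv|\le O_Q$.

At grid points with $v\ge1/\ell$ we have $-1-\log\ell\le Q\le\ell+1$. Every point lies within $v$-distance $2/\ell$ of such a grid point. Thus $O_Q\le\ell+\log\ell+2+4O_Q/\ell$, which gives $O_Q\le\ell+O(\log\ell)$.

At $v=1/R$ we have $Q\le\Delta-\ell$. At the first grid point with $v\ge1/\ell$ it follows that
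$$0\le g+Q\le\log\ell+\Delta-\ell+(1+O_Q)(1/\ell+1/R).$$
This is the required lower bound.

3\. The discrete Chebyshev polynomial $t_l(z)$, for $0\le l<n$, is $l!$ times the $l$-th forward difference of $\binom zl\binom{z-n}l$. These polynomials are orthogonal on $\{0,\dots,n-1\}$, with squared norms $(n+l)!/((2l+1)(n-l-1)!)$ ([14], §2.8). The definition gives $|t_l(-1)|=(n+l)!/n!$. Hence $t_l(-1)^2/\|t_l\|^2=\rho(n,l+1)-\rho(n,l)$. By the Cauchy–Schwarz inequality, for $1\le k\le n$,
$$\min\Big\{\sum_{m=1}^nq(m)^2:\ \deg q<k,\ q(0)=1\Big\}=\frac1{\rho(n,k)-1}.\tag{15}$$
Note also that
$$\log\rho(n,k)=\sum_{l=0}^{k-1}\log\frac{n+l+1}{n-l}\ge\frac{k^2}{2n},\tag{16}$$
and that this sum is asymptotic to $k^2/n$ when $k=o(n)$.

For the upper bound let $q$ attain (15), and let $\delta=(\rho(n,k)-1)^{-1/2}$. We may assume $\delta<1$. Put $\tilde q=(q-q(1))/(1-q(1))$. The polynomial $m-1+\tilde q(m)$ vanishes at $0$ and $1$, so it is a combination of the $\binom mr$ with $2\le r<k$. Let $N$ be binomial with parameters $j$ and $p(s)$. Then
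$$\int_0^\infty\mathbb E\big[N-1+\tilde q(N)\big]\frac{ds}{s^2}=jP(j)$$
for a polynomial $P$ of degree less than $k$. Subtracting (3) for $x=\mathbf 1_j$ gives
$$jP(j)-j\log j=\int_0^\infty\mathbb E\big[\tilde q(N)1_{\{N\ge2\}}\big]\frac{ds}{s^2}.$$
Since $N$ is stochastically smaller than a Poisson variable of mean $js$, we have $\int_0^\infty\mathbb P(N\ge2)\,s^{-2}ds\le j$. As $\tilde q(1)=0$, the number $P(j)-\log j$ lies between the minimum and the maximum of $\tilde q$ on $\{1,\dots,n\}$. Thus $\Delta\le2\delta/(1-\delta)$.

For the lower bound, observe that the integral in (12) is at least $1/\prod_z(z+1)$. Apply (1) to the function $1/(z+1)$. We obtain a polynomial $P$ of degree less than $k$ with $|1/m-P(m)|\le\Delta/2$ for $2\le m\le n+1$. With $d=\lceil\sqrt n\,\rceil$ put
$$q(m)=(1-m)\big(1-mP(m)\big)F_d(m/n)^3 .$$
Then $q(0)=1$, $q(1)=0$ and $\deg q<k+3d$. By (13), $|q(m)|\le\Delta/(2m)$ for $2\le m\le n$. So (15) gives
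$$\Delta(n,k)\ge2\rho(n,k+3d)^{-1/2}\qquad\text{if }k+3d\le n .\tag{17}$$
The $3d$ additional terms in (16) contribute $O(k/\sqrt n)$ if $k\le n/4$, and $O(\sqrt n\log n)$ otherwise. In both cases this is $o(\log\rho(n,k))$.

Finally suppose $k+3d>n$. Then $\log\rho(n,k)=\log\binom{2n}n-o(n)\sim n\log4$. By (12),
$$\Delta(n,k)\ge\Delta(n,n-1)\ge\frac{2^{2-n}}{n(n+1)},$$
which is again the required bound. ∎

**Corollary 11:** *Along any sequence of pairs with $2\le k<n$, we have $\Delta(n,k)\to0$ if and only if $k^2/n\to\infty$, and $\Delta(n,k)\to\infty$ if and only if $k^2/n\to0$.*

**Proof:** In view of Theorem 10, it remains to show that $\Delta$ stays away from $0$ when $k^2/n$ is bounded. For large $n$ this follows from (17), since the sum in (16) with $k+3d$ terms is then bounded. The finitely many other values are positive by (12). ∎

Finite channels satisfy the compactness and integrability assumptions under which the capacity is defined in [9]. So these assumptions give no bound that is independent of the number of letters. A bound on the densities does.

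**Theorem 12:** *Let $\Theta$ be arbitrary and $k\ge2$. Suppose that each of two $k$-wise equivalent experiments has densities at most $M$ with respect to some probability measure. Then their capacities differ by at most $(M-1)/k^2$. For $1\le M\le k^2$ this is sharp up to an absolute constant factor.*

**Proof:** By continuity it suffices to compare the information rates of a finitely supported prior with rational weights. Replace each letter of its support by $n\lambda_\vartheta$ copies, where $n$ is a large common denominator. This keeps the information rates and the $k$-wise equivalence, and it makes the prior uniform. The vectors $x=x(\xi)$ in the proof of Theorem 9 now satisfy $x_i\le M/n$ and $x_i\le\delta|x|$, where $1/\delta$ is the least number of copies.

Let $\varphi(t)=t+(1-t)\log(1-t)$, so that $t^2/2\le\varphi(t)\le t^2(1+t)/2$ on $[0,1]$. For $x\ne0$ put
$$B(x)=|x|\sum_i\varphi(x_i/|x|)=|x|+H_{n-1}(x)-(n-1)H_n(x).$$
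By (2), $B(x)=\sum_ja_j(x)B(\mathbf 1_j)$, and $B(\mathbf 1_j)\ge\frac12$. Theorem 6 therefore gives
$$\sum_ja_j(x)\le2B(x)\le(1+\delta)M/n .$$

Apply (11) with $P(j)=\log j+w_k(j/n)$, which is a polynomial of degree less than $k$. By (14), $0\le j\,w_k(j/n)\le(n-j)/k^2$. Hence
$$0\le I-\hat I\le\frac{(1+\delta)M-1}{k^2}$$
in both experiments, with the same $\hat I$. Let $n\to\infty$, so that $\delta\to0$.

For sharpness take the pair of Proposition 2 with $n=k^2$. Show the list with probability $t=(M-1)/(n-1)$, and a fixed extra symbol otherwise. The sum over all outputs of $\max_\vartheta P_\vartheta$ is at most $1-t+tn=M$, and normalizing these maxima gives the dominating measure. The capacities differ by $t\,\Delta(k^2,k)$. By the proof of Corollary 11, $\inf_{k\ge2}\Delta(k^2,k)>0$. ∎

## 6 Remarks on Pairwise Comparison

For $k=2$ the best approximation of the concave function $\log j$ is parallel to its chord. So Theorem 9 gives
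$$\Delta(n,2)=\max_{1\le j\le n}\Big(\log j-\frac{j-1}{n-1}\log n\Big).$$
One extremal experiment shows a list of fixed length, which is about $n/\log n$ for large $n$. The other is an erasure channel. No comparison of two letters can tell them apart, but their capacities are $\log\log n+o(1)$ and $\log n-1+o(1)$. Pairwise data can thus leave almost the whole range $[0,\log n]$ open.

The zeros in these channels are not essential. In the proof of Proposition 1, give the empty set the mass that makes the total mass of $\nu$ equal to $n$. Then use the transition probabilities $(1_{\{\vartheta\in A\}}+\delta)\,\nu(A)/(1+n\delta)$. The same sufficiency argument shows that $k$-wise equivalence is kept. All Kullback–Leibler distances are now finite, and the capacities converge to their former values as $\delta\to0$.

For three letters we have $\Delta(3,2)=\frac12\log\frac43\approx0.144$. Algorithm 8 becomes
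$$\hat I(\lambda)=H(\lambda)-\frac14\log\frac43-\frac{\log3}{\log4}\sum_{|S|=2}V_S(\lambda).$$
As an illustration take the binomial family of [9]. Its optimal prior puts the weights $\frac{15}{34},\frac4{34},\frac{15}{34}$ on the parameters $0,\frac12,1$. For this prior the pairs give $\hat I\approx0.728$, while the true rate is $\log\frac{17}8\approx0.754$. The guaranteed error is $\frac14\log\frac43\approx0.072$.
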